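# The Cost of Unknown Variables in High Dimensions and Its Dependence on Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform approximation, from point values, of functions on $[0,1]^N$ which lie within a tolerance $\eta$ of a function of $\ell$ unknown variables. For adaptive Monte Carlo algorithms and every regular concave modulus of continuity we find, up to constants, the number of values needed for a small error $\varepsilon$. The estimate is uniform in $N$, $\varepsilon$ and $\eta\le c(\ell)\varepsilon$. For $\eta=0$ and fixed $\varepsilon$ a continuum of growth rates appears just beyond the Lipschitz class: the modulus $t(\ln\ln\frac1t)^a$ costs $(\ln N)^{a/(1+a)}$, while the Zygmund class already costs $\ln N/\ln\ln N$. For Lipschitz functions the cost stays bounded exactly when $\eta$ is exponentially small in a power of $N$. For deterministic algorithms, $\eta=0$ and $\ell\ge2$, a Denjoy–Carleman class has cost bounded in $N$ for every $\varepsilon$ if and only if it is quasi-analytic.

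## 1 Introduction

A function of very many variables can be recovered from few point values if only a few of the variables matter. DeVore, Petrova and Wojtaszczyk [4] studied functions on $[0,1]^N$ of the form $g(x_{j_1},\dots,x_{j_\ell})$, where both $g$ and the indices are unknown (the exact case). They also treated functions uniformly close to these (the approximate case). Wojtaszczyk [13] proved that in both cases $C(\ell)(L+1)^\ell\ln N$ non-adaptive values give the accuracy of a grid with $(L+1)^\ell$ points in the correct variables.

In these results smoothness determines $L$, and the factor $\ln N$ comes from a separate combinatorial argument. However, a point value is a real number, and how much it says about an index depends on how predictable $g$ is at small scales. This suggests a question: *how does the cost of finding the variables depend on the smoothness of $g$?*

Let $g$ have a concave modulus of continuity $\omega$ which is regular in the sense of (3.1). We prove (Theorem 4.2) that in the exact case the optimal number of values for an adaptive Monte Carlo algorithm with small error $\varepsilon$ has order

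$$\omega^{-1}(\varepsilon)^{-\ell}+\min\left\{\frac{\ln N}{\ln\ln N},\ \inf_{0<t\le1/16}\Big(\frac{\omega(t)}{\varepsilon t}+\frac{\ln N}{\ln\ln(1/t)}\Big)\right\}.$$

The following table shows the growth in $N$ for fixed $\varepsilon$ and $\ell$. Here $a>0$.

| Smoothness of $g$ | Number of values |
|---|---|
| $\omega(t)\asymp t$ | $1$ |
| $\omega(t)\asymp t(\ln\ln\ln\frac1t)^a$ | $(\ln\ln N)^a$ |
| $\omega(t)\asymp t(\ln\ln\frac1t)^a$ | $(\ln N)^{a/(1+a)}$ |
| $\omega(t)\asymp t(\ln\frac1t)^a$ | $\ln N/\ln\ln N$ |
| Zygmund class (Theorem 4.4) | $\ln N/\ln\ln N$ |
| $\omega(t)=t^\alpha$, $0<\alpha<1$ | $\ln N/\ln\ln N$ |

The Zygmund row also covers the class $\mathcal A^1$ of [4, 13] for multilinear interpolation. Theorem 5.1 extends the formula to the approximate case with a known tolerance $\eta\le\varepsilon/(128\ell)^2$. For Lipschitz functions it shows that even the tolerance $N^{-100}$ raises the cost to $\ln N/\ln\ln N$. For deterministic algorithms in the exact case with $\ell\geq2$, the threshold for bounded cost among Denjoy–Carleman classes is quasi-analyticity (Theorem 4.5).

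The difficulty lies in the middle rows of the table. A lower estimate needs an increasing function which is constant near every point the algorithm examines. Cantor functions are natural candidates, but they are too rough for these classes. Our main tool, Proposition 2.2, is a random function which rises from $0$ to $1$, has Lipschitz constant only $O(n)$, and still hides all its points of increase from $n$ adaptive evaluations.

Randomized methods for finding the variables appear in [11], and for $C^2$ functions of few linear parameters in [6]. Sparse additive models with Hölder components are treated in [12]. These papers give upper estimates with logarithmic factors in the dimension, under non-degeneracy assumptions which we do not make. See [9, 10] for the general theory of adaptive and randomized algorithms. Our upper estimate combines the partitions and change sets of [4, 13] with quantitative differentiation, as in [1, 5]. We know of no earlier work which determines the rates in the middle of the table or the dependence on the tolerance.

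Section 2 contains the random constructions needed for lower estimates. Section 3 introduces the function classes and the algorithm. Sections 4 and 5 treat the exact and the approximate case. Section 6 collects remarks and open problems.

### 1.1 Notation

We write $[N]=\{1,\dots,N\}$, $|x|$ for the maximum norm of a vector, and $\|\cdot\|$ for the supremum norm of a function. For a sequence $\mathcal J=(j_1,\dots,j_\ell)$ of distinct indices we put $I_{\mathcal J}g(x)=g(x_{j_1},\dots,x_{j_\ell})$. The Lipschitz constant of $g$ is $\operatorname{Lip}g$, and its Zygmund seminorm is

$$[g]=\sup_{x,\ y\ne0}\frac{|g(x+y)-2g(x)+g(x-y)|}{|y|}.$$

A deterministic algorithm evaluates $f$ at $n$ points, each of which may depend on the earlier values, and returns a bounded function $\hat f$. Values are exact real numbers. A Monte Carlo algorithm is a random choice of such an algorithm, with the usual measurability assumptions.

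For a class $\mathcal G\subset C([0,1]^\ell)$, let $n(\mathcal G;\varepsilon,\eta,N)$ be the least $n$ for which some Monte Carlo algorithm satisfies

$$\mathbb P(\|f-\hat f\|\le\varepsilon)\ge 2/3$$

for every continuous $f$ such that $\|f-I_{\mathcal J}g\|\le\eta$ for some $\mathcal J$ and some $g\in\mathcal G$. By averaging, for any random choice of such an $f$ some deterministic algorithm then succeeds with probability at least $2/3$.

We put $Q=\varepsilon/\eta$, with $Q=\infty$ when $\eta=0$. In all statements about Monte Carlo algorithms we assume

$$0<\varepsilon\le1/150,\qquad Q\ge(128\ell)^2,\qquad N\ge\max(16,\ell).\tag{1.1}$$

The positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $\ell$ and on $A,\alpha$ from (3.1), except in examples where other parameters are declared fixed.

## 2 Probabilistic background

We first show that a slight random change of variable limits what a rounded value can reveal. The mechanism resembles local nondeterminism of Gaussian processes [3].

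**Proposition 2.1.** *Let $Z\ge2$ be an integer, $z=\lceil\log_2Z\rceil$ and $0<\kappa\le1/2$. There is a random piecewise affine increasing bijection $\Phi$ of $[0,1]$, with $|\Phi'-1|\le\kappa$, which has the following property. Let $j$ be uniform in $[N]$ and independent of $\Phi$. A deterministic algorithm using $n$ values of $x\mapsto\lfloor Z\Phi(x_j)\rfloor$ names $j$ with probability at most $(240nz^2/\kappa)^n/N$.*

*Proof.* Take independent $\xi_{k,i}$, uniform on $[-1,1]$, and put

$$\Phi(u)=u+\frac{\kappa}{2z}\sum_{k=1}^z\sum_{i=1}^{2^k-1}\xi_{k,i}\,\big(2^{-k}-|u-i2^{-k}|\big)_+ .$$

At most two hats of each level overlap, so $|\Phi'-1|\le\kappa$. Write $Y=\lfloor Z\Phi\rfloor$.

Fix $j$ and a list of answers $y_1,\dots,y_n\in\{0,\dots,Z\}$. The list determines the query points. Let $u_1,\dots,u_n$ be their $j$-th coordinates. For a given $s$ put

$$d=\operatorname{dist}(u_s,\{0,1,u_1,\dots,u_{s-1}\}),\qquad \Delta_s=\operatorname{dist}(y_s,\{0,Z,y_1,\dots,y_{s-1}\}).$$

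Let $\pi_s$ be the probability that $Y(u_s)=y_s$, given that $Y(u_i)=y_i$ for $i<s$.

Suppose $Zd\ge4$. Choose $k$ with $d/4<2^{-k}\le d/2$, so that $k\le z$. The hat of level $k$ centred nearest to $u_s$ exceeds $d/8$ at $u_s$ and vanishes at all earlier $u_i$. Given all the other coefficients, $\Phi(u_s)$ is uniform on an interval of length at least $\kappa d/(8z)$. Therefore

$$\pi_s\le\frac{8z}{\kappa Zd}\le\frac{10z}{\kappa(1+Zd)}.$$

The last bound is trivial when $Zd<4$. If $\pi_s>0$, then $\Delta_s\le\frac32Zd+1$. So in all cases

$$\pi_s\le\frac{20z}{\kappa(1+\Delta_s)}.$$

The right side does not depend on $j$. Its sum over $y_s$ is at most

$$\frac{20z}{\kappa}\cdot2(n+1)\big(1+\ln(Z+1)\big)\le \frac{240nz^2}{\kappa}.$$

The probability of success equals $N^{-1}$ times the sum, over all lists, of the probability of the list given that $j$ is the index named for it. Summing over $y_n,\dots,y_1$ in turn gives the claim. ∎

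A *step of order $p$* is a continuous nondecreasing function $S$ on $\mathbb R$ which equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is affine with integer slope on each interval $[i/p,(i+1)/p]$, $0\le i<p$. We denote by $\sigma(S)$ the fraction of these $p$ intervals on which the slope is not zero.

**Proposition 2.2.** *Let $n\ge1$, $H=10^5n^3$ and $K=5\cdot10^9n^5$. Let $S$ be a step of order $p$ with $\sigma(S)\le10^{-7}n^{-4}$, and put $M=6p$. There is a random continuous nondecreasing map $G$ of $[0,1]$ onto itself such that:*

*(i) $\operatorname{Lip}G\le3+6\operatorname{Lip}S/H$;*

*(ii) if $[S]\le8$, then $[G]\le32$;*

*(iii) for every deterministic algorithm using $n$ values of $G$, with probability at least $0.9$ the function $G$ is constant on each interval $[iM^{-K},(i+1)M^{-K})$ which contains a query point.*

The slopes of $G$ along nested intervals will follow a random walk absorbed at $0$. Rare copies of $S$ carry away part of the increment and give the walk a downward drift. The ordinary fluctuations of the walk conceal where this happens.

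*Proof.* **Profiles.** Divide $[0,1]$ into $M$ equal *cells*. We define two kinds of random nondecreasing functions $\rho$, affine on cells, with $\rho(0)=0$ and $\rho(1)=1$.

A *steep* profile is $\rho(u)=S(6u-2-a/p)$, where $a$ is uniform in $\{0,\dots,p-1\}$. It increases only inside $[\frac13,\frac23]$.

Let $\nu$ be the law of $S(i/p)$ for $i$ uniform in $\{0,\dots,p-1\}$. To obtain a *gentle* profile, draw $\theta$ from $(\nu+\delta_0+\delta_1)/3$. Rotate the set $[0,\frac\theta3]\cup[\frac{2+\theta}3,1]$ modulo $1$ by $0$, $\frac13$ or $\frac23$, with equal probabilities. Put $\rho'=3$ on the resulting set and $\rho'=0$ elsewhere. The set is a union of cells because $p\theta$ is an integer.

For every cell $E$ and every number $\theta$ we have

$$\mathbb P_{\rm gentle}(\rho'=3\text{ on }E)=\tfrac13,\qquad \mathbb P_{\rm steep}(\rho\text{ is not constant on }E)\le\sigma(S),\tag{2.1}$$

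$$\mathbb P_{\rm steep}(\rho\equiv\theta\text{ on }E)\le9\,\mathbb P_{\rm gentle}(\rho\equiv\theta\text{ on }E).\tag{2.2}$$

The relations (2.1) hold because the three rotations tile the circle and because $a$ is uniform.

For (2.2), assume the left side is positive. If $0<\theta<1$, then $E\subset[\frac13,\frac23]$ and the left side is at most $\nu(\{\theta\})$. If $\theta=0$ then $E\subset[0,\frac23]$, and if $\theta=1$ then $E\subset[\frac13,1]$. In each case the unrotated gentle profile with parameter $\theta$ equals $\theta$ on $E$. That profile has probability at least $\nu(\{\theta\})/9$ in the first case and at least $1/9$ in the other two.

**Construction.** Put $q=1/(500n)$. Attach to each $M$-adic interval $I=[a_I,a_I+|I|)$ an independent profile $\rho_I$, steep with probability $q$ and gentle otherwise. The children of $I$ correspond to the cells.

The interval $[0,1)$ is *active* and has *height* $w([0,1))=H$. A child $I'$ of an active interval $I$ gets the height

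$$w(I')=\begin{cases}w(I)+2&\text{if $\rho_I$ is gentle and increases on the cell of $I'$,}\\ w(I)-1&\text{otherwise.}\end{cases}$$

The child is *exceptional* if $\rho_I$ is steep and not constant on its cell. It is active if it is not exceptional, has depth less than $K$, and satisfies $0<w(I')<2H$. Otherwise it is a *leaf*. All heights lie in $[0,3H]$. Define

$$G(u)=u+\sum_{I\text{ active},\ u\in I}\frac{|I|}H\,(\rho_I-\mathrm{id})\Big(\frac{u-a_I}{|I|}\Big).$$

Each term vanishes at both ends of its interval, so $G$ is continuous, $G(0)=0$ and $G(1)=1$.

For an active $I$ with a steep profile, let $T_I(u)=\frac{|I|}H\rho_I(\frac{u-a_I}{|I|})$, extended by constants outside $I$. Then

$$G=G_0+\sum_IT_I,\qquad G_0'=w(I')/H\quad\text{on each leaf }I'.\tag{2.3}$$

The function $T_I$ increases only on the exceptional children of $I$. These are leaves, so different $T_I$ increase on disjoint sets. Hence $G$ is nondecreasing and (i) holds. Moreover, $G$ is constant on every non-exceptional leaf of height $0$, and its increment over an active interval $I$ is $w(I)|I|/H\le2|I|$.

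**Proof of (ii).** We estimate the second difference over $U=[u-y,u+y]$. The term $G_0$ contributes at most $3y$. If $T_I$ is not constant on $U$, then $U$ meets the middle third of $I$.

If such an $I$ has $|I|\ge6y$, its closure contains $U$. There is at most one such $I$. Indeed, of two such intervals the smaller would lie in an active child of the larger, and there the function $T$ of the larger is constant. This one interval contributes at most $48y/H\le y$.

The remaining intervals lie in an interval of length $14y$. By (2.3), the total increment of their functions $T_I$ is at most the increment of $G$ over the maximal ones among them, hence at most $28y$. Adding up gives $[G]\le32$.

**Proof of (iii).** We may assume that all queries lie in $[0,1)$. We answer a query $u$ by descending through the intervals containing $u$ until we reach a leaf, disclosing information as follows.

- On the first visit to an active $I$ we *probe* it. We disclose $\rho_I$ on the cell of $u$, and whether the corresponding child is exceptional.
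- On the first later visit which uses a different cell we *open* $I$. We disclose its kind and its whole profile.

This information determines $G(u)$ and the heights along the descent. Given the history, the profiles remain independent, each conditioned only on what has been disclosed about it.

After a descent enters an interval not visited before, every further step is a probe. By (2.1), the heights then follow a random walk with steps $X=2$ of probability $(1-q)/3$ and $X=-1$ otherwise, until a leaf is reached. We have $\mathbb EX=-q$, so from a height below $2H$ the walk reaches $0$ in mean time below $2H/q$. Thus the total number $P$ of probes satisfies $\mathbb EP\le2nH/q$.

We stop at the first of the following four failures and bound the probability of each.

*(a) A steep interval is opened.* Each query opens at most one interval. Its earlier probe showed either that it is gentle or that its profile equals some $\theta$ on one cell. By (2.2), the conditional probability that it is steep is at most $9q/(1-q)\le10q$. So (a) has probability at most $10nq=0.02$.

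*(b) A probe finds an exceptional child.* By (2.1), this has probability at most $q\sigma(S)\mathbb EP\le0.02$.

*(c) A height of at least $2H$ is reached.* Since $\mathbb EX^2\le2$, we have

$$\mathbb Ee^{qX/2}\le1+\tfrac q2\mathbb EX+\tfrac{q^2}4\mathbb EX^2\le1.$$

Put $R=100n/q$, so that $H=2nR$. By the maximal inequality for nonnegative supermartingales, a walk ever rises by $R$ with probability at most $e^{-qR/2}\le1/(50n)$. If none of the $n$ walks does, each query raises the largest visited height by at most $R+2$. This height then stays at most $H+n(R+2)<2H$. So (c) has probability at most $0.02$.

*(d) Depth $K$ is reached.* This requires $P\ge K$, which has probability at most $2nH/(qK)=0.02$.

If no failure occurs, every descent ends in a non-exceptional leaf of height $0$, and $G$ is constant there. ∎

We now combine the two constructions. For an integer $k\ge1$ put

$$G_k(u)=\frac{\lfloor ku\rfloor+G(ku-\lfloor ku\rfloor)}k,\qquad \Gamma=G_k\circ\Phi,\tag{2.4}$$

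where $\Phi$ is independent of $G$ and comes from Proposition 2.1 with $Z=kM^K$. Note that $|G_k(u)-u|\le1/k$ and $\operatorname{Lip}G_k=\operatorname{Lip}G$.

**Corollary 2.3.** *Suppose that a Monte Carlo algorithm using $n$ values approximates each possible function $f(x)=3\varepsilon\Gamma(x_j)$, $j\in[N]$, within $\varepsilon$ with probability at least $2/3$. Then $N\le2(240nz^2/\kappa)^n$, where $z=\lceil\log_2(kM^K)\rceil$.*

*Proof.* Take $j$ uniform and independent of $G$ and $\Phi$. We may assume that the algorithm is deterministic. The function $f$ equals $3\varepsilon$ at the $j$-th unit vector and $0$ at the others, so a successful output determines $j$.

Consider the modified run in which a query $x$ receives the answer $3\varepsilon G_k(\lfloor Z\Phi(x_j)\rfloor/Z)$. For fixed $j$ and $\Phi$, it uses at most $n$ values of $G$. By Proposition 2.2(iii), with probability at least $0.9$ all its answers are true values of $f$, and then the two runs coincide.

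For fixed $G$, the modified run is an algorithm of the kind considered in Proposition 2.1. Hence $2/3\le0.1+(240nz^2/\kappa)^n/N$. ∎

For the Zygmund class we need a finite stage of a construction of Kahane [8].

**Lemma 2.4.** *For every $r\ge1$ there is a step $S$ of order $4^r$ with $\sigma(S)\le r^{-1/2}$, $\operatorname{Lip}S\le r+1$ and $[S]\le8$.*

*Proof.* Let $S_0$ be the step with slope $1$ on $[0,1]$. Obtain $S_{i+1}$ from $S_i$ by dividing each $4$-adic interval of generation $i$ with slope $s>0$ into quarters with slopes $s-1,s+1,s+1,s-1$. Put $S=S_r$.

The slope at a random point is a simple random walk started at $1$ and absorbed at $0$. Hence $\operatorname{Lip}S\le r+1$ and $\sigma(S)=2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$.

By induction, the slopes of $S_i$ on neighbouring intervals of generation $i$ differ by at most $2$. Also $\|S-S_i\|\le4^{-i}/3$ for $i\le r$. For $4^{-i-1}<y\le4^{-i}$, comparison with $S_{\min(i,r)}$ bounds a second difference of $S$ with step $y$ by $2y+\frac43 4^{-i}\le8y$. For $y>1$ the bound is trivial. ∎

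## 3 Approximation background

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Thus $\omega(t)/t$ is nonincreasing and at least $1$. We call $\omega$ *regular* if for some $A,\alpha>0$

$$\omega(\lambda t)\le A\lambda^\alpha\omega(t),\qquad 0<\lambda,t\le1.\tag{3.1}$$

All the moduli in the table are regular. The class $\mathcal H^\omega$ consists of all $g$ on $[0,1]^\ell$ with $|g(x)-g(y)|\le\omega(|x-y|)$. For this class we put $L=1/\omega^{-1}(\varepsilon)$, so $L\ge1/\varepsilon$.

Let $A_h$ be multilinear interpolation on the lattice of spacing $h$, where $1/h$ is an integer. For $g\in\mathcal H^\omega$ we have $\|g-A_hg\|\le\omega(h)$. As in [13], the space $\mathcal A^1$ has the norm $\|g\|+\sup_hh^{-1}\|g-A_hg\|$.

We let $\mathcal Z$ denote either the unit ball of $\mathcal A^1$ or the Zygmund ball $\{g:\|g\|\le1,\ [g]\le1\}$. Our results hold for both. For $\mathcal Z$ we put $L=1/\varepsilon$.

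We recall two standard facts. First,

$$\|g-A_hg\|\le\ell h[g]/2.\tag{3.2}$$

In one variable this follows from the second difference centred at a point of largest error and reaching the nearest node. In general one interpolates one variable at a time. Second, for $g\in\mathcal Z$ the functions $A_{2^{-i-1}}g-A_{2^{-i}}g$ have bounded Lipschitz constants. Telescoping gives $g$ the modulus of continuity $Ct\ln(e/t)\le C't^{1/2}$.

For the rest of this section, $\mathcal G$ is $\mathcal Z$ or $\mathcal H^\omega$ with regular $\omega$. In both cases its members satisfy a uniform Hölder condition, and we can fix $h\ge c/L$ with $\|g-A_hg\|\le\varepsilon/4$ for all $g\in\mathcal G$.

**Lemma 3.1.** *We have $n(\mathcal G;\varepsilon,\eta,N)\ge cL^\ell$.*

*Proof.* Use the bumps $(3\varepsilon-\omega(|x-x_0|))_+$ for $\mathcal H^\omega$ and $(3\varepsilon-|x-x_0|/4)_+$ for $\mathcal Z$. Their radii are at most $\min(1/2,C/L)$, by (3.1) in the first case. So there are $k\ge cL^\ell$ of them which are positive on disjoint sets.

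Run the algorithm on $f=0$. One of these sets is hit with probability at most $n/k$. If it is missed, the algorithm gives the same output for $0$ and for that bump, and this output fails for at least one of them. Thus $n/k\ge1/3$. ∎

We now describe the algorithm. Put $\delta=\varepsilon/(8\ell)$ and $B=10\ell^2$. Assign the elements of $[N]$ independently and uniformly to sets $V_1,\dots,V_B$. With probability at least $0.95$ the variables of $\mathcal J$ fall into different sets. Assume that they do.

Evaluate $F(y)=f(\sum_by_b\chi_{V_b})$ at all points $y\in[0,1]^B$ of the lattice of spacing $h$ which have at most $\ell$ nonzero coordinates. This takes at most $CL^\ell$ values. Call $V_b$ a *change set* if two of these points differ only in coordinate $b$ and their values differ by at least $2\delta$. Since $2\eta\le\delta$, each change set contains a variable of $\mathcal J$. (If more than $\ell$ change sets appear, the algorithm gives up.)

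Suppose that we have found the variable in each change set. Let $\hat f$ be the multilinear interpolant, in these variables, of the values $F(y)$ with all other $y_b=0$. Changing any remaining variable of $\mathcal J$ on the lattice changes $g$ by at most $2\delta+2\eta\le3\delta$. Therefore

$$\|f-\hat f\|\le2\eta+\varepsilon/4+3\ell\delta\le\varepsilon.\tag{3.3}$$

It remains to find the variable $j$ in a change set $V_b$. Freeze the coordinates outside $V_b$ as in the two witnessing points. Parametrize the segment between the two witnessing values of $y_b$ by $[0,1]$, starting at the end where $F$ is smaller. This gives a univariate restriction $\gamma$ of $g$, whose modulus of continuity is no larger than that of $g$.

For any $u\in[0,1]^{V_b}$, one value of $f$ gives $\gamma(u_j)$ with error at most $\eta$. We call this an *observation* of $\gamma(u_j)$. Let $\tilde\gamma(s)$ be the observation obtained when all coordinates of $u$ equal $s$. Then $\tilde\gamma(1)-\tilde\gamma(0)\ge2\delta$ and $\gamma(1)-\gamma(0)\ge\delta$.

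A *ruler with $m$ marks* consists of known points $s_0,\dots,s_{m-1}$ and known numbers $c_0,\dots,c_{m-1}$ such that every observation of $\gamma(s_i)$ is closer to $c_i$ than to any other of these numbers. Given a ruler, choose a digit position and put $u_v=s_i$ whenever the index $v$ has the base $m$ digit $i$ there. One observation then reveals that digit of $j$. So $C(1+\ln N/\ln m)$ values determine $j$.

**Lemma 3.2.** *If $2\le m\le\sqrt Q$, a ruler with $m$ marks can be built from $C(m^2+1/\varepsilon)$ values.*

*Proof.* By (1.1), $\eta\le\delta/(16m)$. Put $c_i=\tilde\gamma(0)+i\delta/m$. For each $i$ bisect $[0,1]$, keeping an interval $[s,s']$ with $\tilde\gamma(s)\le c_i\le\tilde\gamma(s')$. By the Hölder condition, $C\ln(m/\delta)$ steps give $|\gamma(s')-\gamma(s)|\le\delta/(8m)$. Take $s_i=s$.

Every observation of $\gamma(s_i)$ is within $\delta/(8m)+4\eta<\delta/(2m)$ of $c_i$. The total cost is $Cm\ln(m/\delta)\le C'(m^2+1/\varepsilon)$. ∎

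Here we paid for every mark. On an interval where $\gamma$ is nearly affine, two values give all the marks.

**Lemma 3.3.** *Let $\mathcal G=\mathcal H^\omega$, $0<t\le1/16$ and $t\ge1/Q$. Using $C\omega(t)/(\varepsilon t)$ values one can build, with probability at least $1-1/(10\ell)$, a ruler with $m$ marks, where $\ln m\ge c\ln\ln(1/t)$.*

*Proof.* Put $D=\lfloor\log_4(1/t)\rfloor\ge2$ and $\varphi=\omega(t)/(\delta t)\ge1/\delta$. Note that $Q\ge4^D$. Let $C_1=C_1(\ell)$ be large. If $D\le(C_1\varphi)^{12}$, apply Lemma 3.2 with $m=\max(2,\lfloor D^{1/24}\rfloor)$.

Otherwise put $r=\lfloor\frac14\log_2D\rfloor$, $m=2^r$ and $T=\lfloor D/r\rfloor\ge D^{3/4}/2$. Let $X_k(s)$ be the slope of the chord of $\gamma/\delta$ over the dyadic interval of length $2^{-k}$ containing $s$. This is a martingale with $X_0\ge1$ and $|X_k|\le\varphi$ for $k\le D$.

Choose $k$ uniformly in $\{0,r,\dots,(T-1)r\}$, and then a uniform dyadic interval $I$ of length $2^{-k}$. Let $e(I)$ be the mean of $|X_{k+r}-X_k|$ over $I$. Orthogonality of martingale differences gives $\mathbb E\,e(I)^2\le\varphi^2/T$. Since also $\mathbb EX_k\ge1$, we get

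$$\mathbb P\Big(e(I)>\frac1{16m}\Big)\le512\varphi^2D^{-1/4},\qquad \mathbb P\Big(X_k\ge\frac12\text{ on }I\Big)\ge\frac1{2\varphi}.$$

Draw $\lceil2\varphi\ln(20\ell)\rceil$ such intervals independently and observe $\gamma$ at their ends. For large $C_1$, with probability at least $1-1/(10\ell)$ all of them have $e(I)\le1/(16m)$ and at least one has $X_k\ge1/2$. For large $C_1$ we also have, for each of them,

$$\eta\le8\ell\delta4^{-D}\le\frac{\delta|I|}{100m}.$$

Select the interval $I$ with the largest observed slope. That slope is at least $0.49\,\delta$. Let the $s_i$ be the left ends of its $m$ equal parts, and let the $c_i$ be the values of the observed chord there. The $c_i$ are at least $0.49\,\delta|I|/m$ apart. Every observation of $\gamma(s_i)$ is within $\delta|I|e(I)+2\eta<0.09\,\delta|I|/m$ of $c_i$. ∎

Define

$$\Lambda_1=\frac{\ln N}{\ln\min(Q,\ln N)},\qquad \Lambda_2=\inf_{\substack{0<t\le1/16\\ t\ge1/Q}}\Big(\frac{\omega(t)}{\varepsilon t}+\frac{\ln N}{\ln\ln(1/t)}\Big).$$

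**Proposition 3.4.** *For regular $\omega$,*

$$n(\mathcal H^\omega;\varepsilon,\eta,N)\le C\big(L^\ell+\min(\Lambda_1,\Lambda_2)\big).$$

*Also $n(\mathcal Z;\varepsilon,\eta,N)\le C(\varepsilon^{-\ell}+\Lambda_1)$.*

*Proof.* For the bounds with $\Lambda_1$, apply Lemma 3.2 in each change set with $m=\max(2,\lfloor\min(Q,\ln N)^{1/3}\rfloor)$, and note that $m^2\le C\Lambda_1$. For the bound with $\Lambda_2$, apply Lemma 3.3 with a nearly optimal $t$. In either case (3.3) holds with probability at least $0.85$. ∎

## 4 Exact case

The next lemma shows that the trade-off in Lemma 3.3 cannot be improved. Its second alternative will be used in Section 5.

**Lemma 4.1.** *Let $\omega$ be any modulus, $n=n(\mathcal H^\omega;\varepsilon,\eta,N)$ and $0<t\le1/16$. If $\omega(t)/(\varepsilon t)\ge3000n$ or $t\le1/Q$, then*

$$\ln N\le C_2\,n\big(\ln(2n)+\ln\ln(1/t)\big),$$

*where $C_2$ is an absolute constant.*

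*Proof.* Take $p=10^7n^4$ and the step which rises with slope $p$ on $[0,1/p]$. Proposition 2.2 gives $\operatorname{Lip}G\le603n$. Define $\Gamma$ by (2.4) with $k=\lceil3/t\rceil$ and $\kappa=1/2$. For $d=|u-v|$ we have

$$3\varepsilon|\Gamma(u)-\Gamma(v)|\le\min\{3000n\varepsilon d,\ 3\varepsilon(\tfrac32d+2/k)\}.$$

Assume the first alternative. For $d\le1/k$ the first term is at most $d\,\omega(t)/t\le\omega(d)$. For $d>1/k$ the second term is at most $11\varepsilon d\le\omega(d)$. So $3\varepsilon\Gamma(x_1)$ belongs to $\mathcal H^\omega$.

Under the second alternative, $3\varepsilon\Gamma$ is within $3\varepsilon/k\le\eta$ of $3\varepsilon\Phi$, and $3\varepsilon\Phi(x_1)$ belongs to $\mathcal H^\omega$.

In both cases Corollary 2.3 applies, with $z\le C(n^6+\ln(1/t))$. ∎

We can now prove the main result for the exact case.

**Theorem 4.2.** *For every regular modulus $\omega$, and for $\varepsilon$ and $N$ as in (1.1),*

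$$n(\mathcal H^\omega;\varepsilon,0,N)\asymp\omega^{-1}(\varepsilon)^{-\ell}+\min\left\{\frac{\ln N}{\ln\ln N},\ \inf_{0<t\le1/16}\Big(\frac{\omega(t)}{\varepsilon t}+\frac{\ln N}{\ln\ln(1/t)}\Big)\right\}.$$

*The lower estimate by the minimum holds for every modulus, with an absolute constant.*

*Proof.* By Lemma 3.1 and Proposition 3.4, only the lower estimate by the minimum remains. We prove, for any $\eta$ allowed in (1.1), that $n=n(\mathcal H^\omega;\varepsilon,\eta,N)$ satisfies

$$n\ge c\min\Big\{\frac{\ln N}{\ln\ln N},\ \Lambda_2\Big\}.\tag{4.1}$$

Assume $n<c_1\ln N/\ln\ln N$, where $c_1$ is a small absolute constant. Then $C_2n\ln(2n)\le\frac12\ln N$. So every $t$ covered by Lemma 4.1 satisfies

$$\frac{\ln N}{\ln\ln(1/t)}\le2C_2n.\tag{4.2}$$

Put $\psi(t)=\omega(t)/(\varepsilon t)$. For small $c_1$, inequality (4.2) fails at $t=1/16$. Therefore $\psi(1/16)<3000n$.

If $\psi(t)=3000n$ for some $t$ in the range defining $\Lambda_2$, then (4.2) gives $\Lambda_2\le(3000+2C_2)n$. Otherwise, by continuity, $\psi<3000n$ on the whole range. If $\eta=0$, we let $t\to0$ and get $\Lambda_2\le3000n$. If $\eta>0$, then (4.2) holds at $t=1/Q$, and again $\Lambda_2\le(3000+2C_2)n$. ∎

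The rows of the table which involve $\omega$ follow by substituting $x=\ln\ln(1/t)$. For example, the third row is the minimization of $x^a+(\ln N)/x$.

**Corollary 4.3.** *Let $\omega$ be any modulus and $0<\varepsilon\le1/150$. Then $n(\mathcal H^\omega;\varepsilon,0,N)$ is bounded in $N$ if and only if $\omega(t)=O(t)$.*

*Proof.* If $\omega(t)=O(t)$, then $\omega$ is regular and the infimum in Theorem 4.2 is bounded. Otherwise $\omega(t)/t\to\infty$ as $t\to0$, and the infimum tends to infinity with $N$. ∎

Functions in $\mathcal Z$ are interpolated at the same rate as Lipschitz functions. Their variables are nevertheless much harder to find.

**Theorem 4.4.** *For $\varepsilon$ and $N$ as in (1.1),*

$$n(\mathcal Z;\varepsilon,0,N)\asymp\varepsilon^{-\ell}+\frac{\ln N}{\ln\ln N}.$$

*Proof.* Let $n=n(\mathcal Z;\varepsilon,0,N)$. By Lemma 3.1 and Proposition 3.4 it suffices to prove $\ln N\le Cn\ln(2n)$.

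Apply Proposition 2.2 to the step of Lemma 2.4 with $r=10^{14}n^8$. Then $[G]\le32$ and $\operatorname{Lip}G\le r$. Define $\Gamma=G\circ\Phi$ by (2.4) with $k=1$ and $\kappa=1/r$.

The increments $\Phi(u+y)-\Phi(u)$ and $\Phi(u)-\Phi(u-y)$ are at most $\frac32y$ and differ by at most $2\kappa y$. Replacing the larger by the smaller gives

$$[\Gamma]\le\tfrac32[G]+2\kappa\operatorname{Lip}G\le50.$$

By (1.1) and the univariate case of (3.2), the function $3\varepsilon\Gamma(x_1)$ lies in both versions of $\mathcal Z$. Now apply Corollary 2.3, in which $z\le Cn^{13}$. ∎

Without randomization the threshold lies at much higher smoothness. For a positive sequence with $D_k^2\le D_{k-1}D_{k+1}$, let

$$\mathcal D=\{g\in C^\infty([0,1]^\ell):\ \|\partial^\beta g\|\le D_k\text{ for every $k$ and every derivative of order }k\}.$$

We use the Denjoy–Carleman theorem [7, Section 1.3], which concerns univariate functions with $\|\phi^{(k)}\|\le b^{k+1}D_k$ for some $b$ and all $k$. If $\sum D_{k-1}/D_k=\infty$ (the quasi-analytic case), such a function on an interval is zero as soon as its Taylor series at one point is zero. If the series converges, there is such a function on $\mathbb R$ which is nonzero and has compact support.

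**Theorem 4.5.** *Consider deterministic algorithms for the functions $I_{\mathcal J}g$ with $g\in\mathcal D$.*

*(i) If $\sum D_{k-1}/D_k=\infty$, then every error $\varepsilon>0$ can be achieved non-adaptively with a number of values independent of $N$.*

*(ii) If the series converges and $\ell\ge2$, then for all sufficiently small $\varepsilon$ even adaptive algorithms need at least $\log_2N$ values.*

*Proof.* (i) We may assume $N\ge2\ell$. The difference of two admissible functions is a function $F$ of $2\ell$ variables whose derivatives of order $k$ are bounded by $2D_k$. All functions with these bounds form a compact subset of $C^\infty([0,1]^{2\ell})$. By restriction to segments starting at $0$, its only member with zero Taylor series at $0$ is zero. Compactness therefore gives $d$, independent of $N$, such that $\|F\|\le\varepsilon$ whenever all Taylor coefficients of $F$ at $0$ of degree at most $d$ are bounded by $1/d$.

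Put $T=\binom{2\ell+d}{d}$. Following Ben-Or and Tiwari [2], take the points $v_k=(p_1^{-k},\dots,p_N^{-k})$, $0\le k<T$, where the $p_i$ are distinct primes. Distinct monomials have distinct values at $v_1$. By the Vandermonde determinant, the coefficients of any polynomial $P$ of degree at most $d$ in $2\ell$ of the variables are bounded by $b\max_k|P(v_k)|$, where $b=b(N,d,\ell)$.

Sample at the points $\tau v_k$, where $0<\tau<1$. Suppose that $F$ vanishes there. The Taylor polynomial of degree $d$ of $F(\tau\,\cdot)$ is then $O(\tau^{d+1})$ at the $v_k$. So the Taylor coefficients of $F$ of degree at most $d$ are $O(b\tau)$, uniformly in $F$. For small $\tau$, depending on $N$, this gives $\|F\|\le\varepsilon$. Any admissible function consistent with the $T$ values is thus a valid output.

(ii) By dilation, scaling and translation there is $\phi$ with $\|\phi^{(k)}\|\le D_k$ whose support has left end $1/2$. Run the algorithm on $f=0$. If $2^n<N$, there are $i\ne j$ such that at every query point $x_i$ and $x_j$ lie in the same half of $[0,1]$. Both functions $\pm\phi(x_i-x_j)$ then produce only zero answers. So the error is at least $\max_{[1/2,1]}|\phi|>0$. ∎

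## 5 Approximate case

A positive tolerance has two effects. It limits the number of marks on a ruler, and it makes the scales below $1/Q$ useless. These two effects account for the whole change in complexity.

**Theorem 5.1.** *Assume (1.1). For every regular modulus $\omega$,*

$$n(\mathcal H^\omega;\varepsilon,\eta,N)\asymp\omega^{-1}(\varepsilon)^{-\ell}+\min(\Lambda_1,\Lambda_2).$$

*Also $n(\mathcal Z;\varepsilon,\eta,N)\asymp\varepsilon^{-\ell}+\Lambda_1$.*

*Proof.* We may assume $\eta>0$. Observe that

$$\Lambda_1=\max\Big\{\frac{\ln N}{\ln\ln N},\ \frac{\ln N}{\ln Q}\Big\}.$$

By Lemma 3.1, Proposition 3.4, (4.1) and Theorem 4.4, it remains to show that $n\ge c\ln N/\ln Q$ for each class.

Put $k=\lceil3Q\rceil$ and $f_j(x)=3\varepsilon\lfloor kx_j\rfloor/k$. Make $f_j$ continuous by interpolating linearly on the intervals $(i/k-s,i/k)$, where $s>0$ is small. The resulting function is within $\eta$ of $3\varepsilon x_j$, so it is admissible.

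As $s\to0$, the run of a Monte Carlo algorithm on this function coincides with its run on $f_j$ with probability tending to one. Hence a successful algorithm identifies $j$ from $f_j$ with probability at least $2/3$. The functions $f_j$ produce at most $(k+1)^n$ lists of answers, so $(k+1)^n\ge2N/3$. ∎

**Corollary 5.2.** *Assume (1.1), $\eta>0$ and $\omega(t)=t$. Then*

$$n(\mathcal H^\omega;\varepsilon,\eta,N)\asymp\varepsilon^{-\ell}+\frac{\ln N}{\ln\min\{Q,\ \ln(NQ)\}}.$$

*For fixed $\varepsilon$ and $\eta=\eta(N)$, this is bounded if and only if $\eta(N)\le\exp(-N^b)$ for some $b>0$ and all large $N$.*

*Proof.* Here $\Lambda_2=1/\varepsilon+\ln N/\ln\ln Q$, and the term $1/\varepsilon$ is absorbed by $\varepsilon^{-\ell}$. It remains to note that $\max\{\min(Q,\ln N),\ln Q\}=\min\{Q,\max(\ln N,\ln Q)\}$. ∎

## 6 Notes and remarks

Proposition 2.2 has a consequence in one dimension. Let $G$ be a nondecreasing map of $[0,1]$ onto itself with Lipschitz constant $\lambda$. A random point has $G'>0$ with probability at least $1/\lambda$, so $O(\lambda)$ random points are likely to include a point of increase. The proposition, with the step used in Lemma 4.1, shows that adaptive methods also need $c\lambda$ evaluations in the worst case. Thus blind sampling has the optimal order.

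The smallest rates in our table use extremely small scales. Theorem 5.1 shows that this cannot be avoided. For Lipschitz functions and fixed $\varepsilon$, a fixed positive tolerance costs $\ln N$, and any tolerance $N^{-b}$ with $b>0$ costs $\ln N/\ln\ln N$.

Unlike the algorithm of [13], our Monte Carlo algorithm is adaptive and is given the tolerance. We do not know the non-adaptive counterpart of Theorem 5.1 for a general modulus. We have also made no attempt to optimize the dependence on $\ell$.

Regularity of $\omega$ is used to compare $\omega^{-1}$ at constant multiples of $\varepsilon$ and to bound the length of the bisection in Lemma 3.2. For very rough moduli, such as $1/\ln\ln(1/t)$, the bisection becomes expensive, and we have not determined the order of the complexity.
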